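# ON THE EXACT GENERATION OF RANDOM VARIABLES FROM A CHARACTERISTIC FUNCTION AT LOGARITHMIC COST

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give an exact generator for any absolutely continuous distribution specified by its characteristic function, assuming that the inversion integral and its infinite trapezoidal sums can be evaluated. On average it needs at most $1+\varepsilon$ integrals. The average number of sums is bounded by two logarithmic moments, when these are finite. Where Devroye's rejection algorithm needs $A$ integrals, ours needs $2\log_2A+O(\log\log A)$ evaluations in all. The order $\log A$ is optimal on his class, among generators that use these two kinds of evaluations and upper bounds on his two constants.

## 1. INTRODUCTION

Suppose that a simulation calls for a random variable $X$ with density $f$, and that only its characteristic function $\phi$ is available. The *rejection* method needs values of $f$ and an integrable curve above $f$. The values come from

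$$f(x)=\frac1{2\pi}\int e^{-itx}\phi(t)\,dt. \tag{1}$$

Devroye [1] supplied the curve. If $\phi,\phi',\phi''$ are absolutely continuous and integrable, then

$$f(x)\le\min\left(c,\frac{k}{x^2}\right),\qquad c=\frac1{2\pi}\int|\phi|,\quad k=\frac1{2\pi}\int|\phi''|. \tag{2}$$

His algorithm evaluates (1) an average of $A=4\sqrt{kc}$ times.

He later replaced the integral by finite quadratures with error bounds, under further conditions on $\phi$ [2, 3], and treated Pólya characteristic functions separately [4]. Barabesi and Pratelli [5, 6] generalized the dominating curve and covered integer-valued variables. Rejection from any such curve costs as many trials as its area. The *inversion-rejection* method [3, Chapter VII] localizes $X$ first, but needs local information such as unimodality or a Lipschitz constant. The methods of [7, 8] are approximate.

In this note we generate $X$ modulo a random period and then find the missing multiple of the period. The tool is Poisson's formula

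$$f_h(x):=\sum_{j\in\mathbb Z}f(x+jh)=\frac1h\sum_{n\in\mathbb Z}e^{-2\pi inx/h}\,\phi\left(\frac{2\pi n}h\right). \tag{3}$$

The right side is the trapezoidal rule for (1) with step $2\pi/h$, a standard means of numerical inversion [9]. We call an evaluation of (1) an *integral*, and an evaluation of (3) a *sum*. The main result of [1] is improved in three ways.

* The conditions on $\phi$ are dropped, and neither $c$ nor $k$ is needed. For every density, the average number of integrals is at most $1+\varepsilon$.
* Under (2), and with $c$ known, the average number of integrals and sums together falls from $A$ to $2\log_2A+O(\log\log A)$. Section 3 shows that this order is optimal for these two operations, and that (1) alone cannot beat the order $A$.
* The method extends to random vectors.

As in [1], we assume exact real arithmetic and do not count the values of $\phi$ used inside an evaluation. Our results therefore do not replace the finite quadratures of [2].

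## 2. MAIN RESULTS

Throughout, $\log$ has base 2, $C$ denotes absolute constants, and each $U$ is a fresh uniform $(0,1)$ variate.

When (1) or (3) does not converge absolutely, we replace $\phi(t)$ by $e^{-\lambda t^2}\phi(t)$ and let $\lambda\downarrow0$. This convolves $f$ or $f_h$ with a normal density. Hence both formulas hold at every Lebesgue point, and so almost everywhere.

The total variation distance between $X$ mod $h$ and the uniform law on $[0,h)$ is

$$\Delta(h)=\frac12\int_0^h\left|f_h(x)-\frac1h\right|dx.$$

Since $1/h$ is the average of $f_h$ over a period,

$$2\Delta(h)\le\sup_{0\le y\le h}\int|f(x+y)-f(x)|\,dx\to0\qquad(h\to0). \tag{4}$$

For a scale $\sigma>0$, put

$$D=E\log^+(\sigma f(X)),\qquad J=\frac1{\ln2}\int_0^\sigma\Delta(h)\frac{dh}h.$$

The following bound takes the place of (2). Averaging over a dilated lattice is an idea from Siegel's mean value theorem [10] and from randomized quadrature [11].

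**Inequality 1.** *For every density $f$,*

$$J\le D+\log(D+2)+4.$$

*If $f\le1/\sigma$, then $J\le3/2$.*

*Proof.* For $\psi\ge0$ and $a>0$, the substitution $t=2\pi n/h$ in each term gives

$$\int_0^a\sum_{n\ne0}\psi\left(\frac{2\pi n}h\right)\frac{dh}h=\int\psi(t)\left\lfloor\frac{a|t|}{2\pi}\right\rfloor\frac{dt}{|t|}\le\frac a{2\pi}\int\psi. \tag{5}$$

Let $g\ge0$ be bounded, with finite integral $p$ and Fourier transform $\hat g$. Put $\Delta_g(h)=\frac12\int_0^h|g_h-p/h|$. This quantity is subadditive in $g$ and at most $p$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$4\Delta_g(h)^2\le\sum_{n\ne0}|\hat g(2\pi n/h)|^2.$$

By (5) and Plancherel's theorem, $\int_0^a4\Delta_g^2\,dh/h\le a\|g\|_2^2$ for all $a$. Integration by parts gives $\int_0^a4\Delta_g^2h^{-3/2}dh\le2\sqrt a\,\|g\|_2^2$. Since $\int_0^ah^{-1/2}dh=2\sqrt a$, the Cauchy–Schwarz inequality yields

$$\int_0^a\Delta_g(h)\frac{dh}h\le\sqrt a\,\|g\|_2. \tag{6}$$

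If $f\le1/\sigma$, take $g=f$ and $a=\sigma$ to get $J\le\log e<3/2$.

In general, we may assume $D<\infty$. Let $M(x)=\lceil\log^+(\sigma f(x))\rceil$ and $p_m=P(M(X)=m)$. For $p_m>0$, the function $g=f1_{\{M=m\}}$ satisfies $\|g\|_2^2\le2^mp_m/\sigma$. Use (6) below $a=\sigma p_m2^{-m}$, and use $\Delta_g\le p_m$ between $a$ and $\sigma$. Summing over $m$,

$$J\le\sum_mp_m\left(m+\log\frac1{p_m}+\log e\right).$$

Comparison with the geometric law shows that a nonnegative integer variable with mean $\mu$ has entropy at most $\log(1+\mu)+\log e$. Here $\mu\le D+1$, and $1+2\log e<4$. ∎

We now generate $X$ mod $h$ exactly. Put

$$h_j=2^{-j}h,\qquad d_j(y)=h_jf_{h_j}(y)-1.$$

Then $d_j\ge-1$, and

$$2d_{j+1}(y)=d_j(y)+d_j(y+h_{j+1}). \tag{7}$$

We start from a uniform point and move mass from where $d_0<0$ to where $d_0>0$, matching as much as possible at each level. The first step is that of the acceptance-complement method [3]. Greedy matching is familiar from maximal coupling [12], hierarchical matching [13] and extra head schemes [14].

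**Algorithm 1**

1. Generate $Y$ uniform on $(0,h)$ and set $j\leftarrow0$. If $U\le1+d_0(Y)$, exit with $Y$.
2. If $U|d_j(Y)|\le d_j(Y+h_{j+1})$, set $Y\leftarrow Y+h_{j+1}$ and go to 3. Otherwise, set $j\leftarrow j+1$ and repeat step 2.
3. If $j=0$, exit with $Y$. Otherwise, set $j\leftarrow j-1$. Replace $Y$ by one of $Y$ and $Y+h_{j+1}$, with probabilities proportional to the values of $d_j^+$ at these points. Repeat step 3.

**LEMMA 1.** *Algorithm 1 halts with probability one, and its output modulo $h$ has density $f_h$ on $[0,h)$. The average number of sums is at most $1+2\sum_{j\ge0}\Delta(h_j)$.*

*Proof.* By the *mass* entering a step with index $j$, we mean the subprobability density of $Y$ mod $h_j$ on that event, relative to the uniform law. Fix $j$ and write

$$y'=y+h_{j+1},\qquad m(y)=\min(d_j^-(y),d_j^+(y')).$$

We claim that the mass entering step 2 is $d_j^-$. This is clear for $j=0$. If it holds for $j$, then the mass $m(y)$ moves from $y$ to $y'$ and enters step 3. The rest, reduced modulo $h_{j+1}$, is

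$$\tfrac12\left[d_j^-(y)-m(y)+d_j^-(y')-m(y')\right]=d_{j+1}^-(y).$$

The equality follows from (7) by considering the signs of $d_j(y)$ and $d_j(y')$. This proves the claim. In particular, step 2 is entered with index $j$ with probability $\Delta(h_j)$, so the algorithm halts by (4).

Now keep only the runs in which the index never exceeds $n$. We show by backward induction that the mass entering step 3 with index $j$ is at most $d_j^+$. For $j=n+1$ this mass is zero. For $j\le n$, step 2 contributes $m(y')$ at the point $y$. The mass returning from index $j+1$ contributes at most

$$2d_{j+1}^+(y)\,\frac{d_j^+(y)}{d_j^+(y)+d_j^+(y')}=d_j^+(y)-m(y'),$$

where $0/0=0$ and the equality is again checked by signs. The induction is complete.

Letting $n\to\infty$, the output has mass at most $(1-d_0^-)+d_0^+=hf_h$. Both have total mass one, so they are equal almost everywhere.

By (7), each execution of a step needs at most one new sum, and step 3 needs none when $j=0$. Step 3 is executed with $j>0$ no more often than step 2 is executed. The bound follows. ∎

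The second algorithm doubles the period repeatedly. It evaluates (1) only when the current residue is very small compared with the period. Because the period is random, this seldom happens unless the residue is $X$ itself. The parameters $\sigma>0$ and $\varepsilon\in(0,1]$ are arbitrary, and

$$\eta_n=\frac{\varepsilon}{8(n+1)(n+2)}.$$

**Algorithm 2**

1. Set $h\leftarrow\sigma2^{-U}$. Obtain $Y$ from Algorithm 1 and reduce it modulo $h$ to $[-h/2,h/2)$. Set $n\leftarrow0$, $L\leftarrow h$, $Q\leftarrow0$ and $S\leftarrow f_h(Y)$. (Algorithm 1 has already found this value.)
2. If $|Y|>\eta_nL$, go to 4.
3. Compute $f(Y)$ by (1). If $U(S-Q)\le f(Y)-Q$, exit with $Y$. Otherwise, set $Q\leftarrow f(Y)$.
4. Compute $S'=f_{2L}(Y)$ by (3). If $U(S-Q)\le S'-Q$, set $S\leftarrow S'$. Otherwise, set $S\leftarrow S-S'$ and $Q\leftarrow0$, and replace $Y$ by $Y-L$ if $Y\ge0$, or by $Y+L$ if $Y<0$.
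5. Set $L\leftarrow2L$ and $n\leftarrow n+1$. Go to 2.

**THEOREM 1.** *For every density $f$, Algorithm 2 halts with probability one and its output has density $f$. Let $N_I$ and $N_S$ be the numbers of integrals and sums, and let*

$$H=E\log^+\frac{|X|}\sigma+\log\frac1\varepsilon.$$

*Then $EN_I\le1+\varepsilon$, and*

$$EN_S\le H+2D+2\log\big((H+4)(D+2)\big)+18. \tag{8}$$

*If $f\le1/\sigma$, then*

$$EN_S\le H+2\log(H+4)+13. \tag{9}$$

*Proof.* Given $h$, only countably many periods can occur. Every argument differs from the initial uniform point by a dyadic rational multiple of $h$. Thus the null sets on which (1) or (3) fails are almost surely avoided.

Let $X$ have density $f$ and be independent of $h$. By Lemma 1, we may suppose that $Y\equiv X \pmod h$ after step 1. Consider the search in which the test in step 3 is replaced by the question "is $X=Y$?", and the test in step 4 by "is $X\equiv Y \pmod{2L}$?".

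At step 2 we always have $Y\in[-L/2,L/2)$. The remaining candidates for $X$ are the points of $Y+L\mathbb Z$ that have not been refused in step 3. All refused points lie in $[-L/2,L/2)$, so only $Y$ can be a refused point of this lattice. Moreover, $Q=f(Y)$ if $Y$ has been refused, and $Q=0$ otherwise.

Given $h$, the initial residue and the answers so far, the law of $X$ is proportional to $f$ on the candidates. Their total weight is $S-Q$. The two questions therefore have positive answers with probabilities $(f(Y)-Q)/(S-Q)$ and $(S'-Q)/(S-Q)$. So the search and Algorithm 2 have the same law.

The search stops, with output $X$, at the first index $\nu$ for which $|X|\le\eta_\nu2^\nu h$. This index is finite, which proves correctness.

To count the sums, put $a=\log^+(|X|/\sigma)+\log(1/\varepsilon)+4$ and $n=\lceil a+2\log a+4\rceil$. Since $a\ge4$, we have $n+2\le4a$. As $h\ge\sigma/2$,

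$$\frac{2^n}{(n+1)(n+2)}\ge2^a\ge\frac{8|X|}{\varepsilon h}.$$

Hence $\nu\le n$, and Jensen's inequality gives $E\nu\le H+2\log(H+4)+9$. Step 4 is executed $\nu$ times. Also,

$$E\sum_{j\ge0}\Delta(h_j)=\int_0^\infty\Delta(\sigma2^{-v})\,dv=J.$$

By Lemma 1, $EN_S\le1+2J+E\nu$. Inequality 1 now gives (8) and (9).

It remains to count the integrals. Exactly one execution of step 3 succeeds. An unsuccessful execution at index $n$ requires $W=|X|/(2^nh)$ to lie within $\eta_n$ of a positive integer. Given $X$, the variable $W$ has density $1/(w\ln2)$ on some interval $[w_0,2w_0]$.

Let $m$ be the least positive integer within $\eta_n$ of this interval, if there is one. Every such integer is at most $2m+3\eta_n<2m+1$, so there are at most $m+1$ of them. As $\eta_n\le1/16$, the probability of an unsuccessful execution at index $n$ is at most

$$\frac{2\eta_n(m+1)}{(m-\eta_n)\ln2}\le8\eta_n.$$

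Finally, $\sum_{n\ge0}8\eta_n=\varepsilon$. ∎

**COROLLARY 1.** *Suppose that $f(x)\le\min(c,k/x^2)$, as is the case under the conditions of [1]. Let $A=4\sqrt{kc}$ and $\sigma=1/c$. Then (9) holds with $H\le2\log A+\log(1/\varepsilon)+1$. In particular, for $\varepsilon=1$,*

$$EN_I\le2,\qquad EN_S\le2\log A+2\log(2\log A+5)+14.$$

*Proof.* We have $A\ge\int f=1$ and $P(c|X|>y)\le2kc/y=A^2/(8y)$. Therefore

$$E\log^+(c|X|)\le\log A^2+\frac1{\ln2}\int_{A^2}^\infty\frac{A^2}{8y^2}\,dy\le2\log A+1.\qquad∎$$

*Remark 1.* If $\phi$ is integrable, then (5) with $\psi=|\phi|$ shows that all the sums converge absolutely, with probability one. No summability factor is then needed.

*Remark 2.* Every period used in a run divides the final value of $L$. All the sums thus use values of $\phi$ on the single grid $(2\pi/L)\mathbb Z$.

*Remark 3.* Ties in the random comparisons have probability zero. Approximations of (1) and (3) therefore suffice, provided that they come with error bounds that can be made arbitrarily small.

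## 3. LOWER BOUNDS

Let $\mathcal C(c,k)$ be the class of densities whose characteristic functions satisfy the conditions of [1], with $\int|\phi|\le2\pi c$ and $\int|\phi''|\le2\pi k$. Put $A=4\sqrt{kc}$.

A *generator* for this class is a measurable procedure with a random seed. It adaptively requests exact values $f(x)$ or $f_h(x)$, for any $x$ and $h$. It must return a variate with density $f$ whenever $f\in\mathcal C(c,k)$. It may know the bounds $c$ and $k$, and all other computation is free. Let $N$ be its number of requests.

**THEOREM 2.** *There are absolute constants $\gamma>0$ and $A_0$ such that, for $A\ge A_0$:*

*(a) every generator has $\sup_{f\in\mathcal C(c,k)}EN\ge\gamma\log A$;*

*(b) every generator that requests only values of $f$ has $\sup_{f\in\mathcal C(c,k)}EN\ge\gamma A$.*

*Proof.* Multiplying $X$ by $a>0$ changes $(c,k)$ into $(c/a,ak)$, so only the product $kc$ matters.

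Write $\|g\|_W=(2\pi)^{-1}\int|\hat g|$. This norm is submultiplicative, invariant under dilation, and at most $C(\|g\|_2+\|g'\|_2)$. Suppose that a density $f$ vanishes off $[-2R,2R]$ and has $\|f\|_W\le c_0$. Let $\chi$ be a fixed smooth function with compact support that equals one on $[-2,2]$. Since $x^jf=x^j\chi(x/R)f$, we have $\|x^jf\|_W\le CR^jc_0$ for $j=1,2$. All derivatives of $\phi$ are bounded. Hence

$$f\in\mathcal C(c_0,CR^2c_0),\quad\text{a class with }A\le CRc_0. \tag{10}$$

*Part (b).* Let $R$ be a positive integer and $\theta$ uniform on $[0,R]$. Let $f$ be the symmetric triangular density on $[\theta,\theta+1]$. By (10), these densities lie in a class with $A\le CR$.

Fix the seed and follow the run in which every answer is zero. The true run can return a point of $[\theta,\theta+1]$ within $n$ requests only if this interval contains one of the first $n$ requests, or the output, of the zero run. Thus $P(N\le n)\le(n+1)/R$, and $EN\ge(R-1)/2$ on average over $\theta$.

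*Part (a).* Here one real answer might reveal much about $\theta$. We use a plateau with steep edges, for which a typical answer is nearly one of three values. A small Gaussian perturbation hides the discrepancy.

*The densities.* Let $m$ be a large integer, and put

$$R=64\cdot3^m,\qquad\Gamma=R^3,\qquad p=10R.$$

Take $\theta$ uniform on $[0,R]$ and, independently, $\delta$ uniform on $\{\Gamma^{-2},\Gamma^{-4},\dots,\Gamma^{-2R}\}$. Let $T_h$ denote convolution with the uniform density on $[-h/2,h/2]$. Set

$$u=1_{[\theta,\theta+1)},\qquad s=T_\delta^{p+2}u.$$

Since $\|(T_\delta g)'\|_2\le(2/\delta)\|g\|_2$ and $|\hat s(t)|\le\min(1,2/|t|,4/(\delta t^2))$,

$$\|s^{(p+2)}\|_2\le(2/\delta)^{p+2},\qquad\|s\|_W\le C\log(1/\delta)\le CR\log R. \tag{11}$$

Let $I=[-1,R+2]$. Let $b$ be $T_1$ applied to the uniform density on $[-2,R+3]$, so that $b\ge1/(2R)$ on $I$.

Let $\mathcal H$ consist of the real functions $z$ in the Sobolev space $H^2(\mathbb R)$ that vanish off $I$ and have integral zero. It is a Hilbert space with norm $\|z\|_{\mathcal H}=\|z''\|_2$. Take an orthonormal basis $(z_n)$ and i.i.d. standard normal variables $G_n$, independent of $(\theta,\delta)$. Put

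$$Z=R^{-4}\sum_nG_nz_n.$$

Since $|z'(x)|\le\sqrt{2R}\,\|z\|_{\mathcal H}$, we have $\sum_nz_n'(x)^2\le2R$, and so $\sum_n\|z_n'\|_2^2\le4R^2$. The series therefore converges almost surely in $H^1$, hence uniformly, and $E\|Z'\|_2^2\le4R^{-6}$.

With probability at least $15/16$ we have $\|Z'\|_2\le8R^{-3}$, which implies $|Z|\le1/(2R)$. On this event,

$$f=\tfrac12(s+b+Z)$$

is a continuous density with $f\ge s/2$. By (10) and (11), it lies in a fixed class with $A\le CR^2\log R\le R^3$.

Suppose that a generator has $EN\le m/4$ on this class. Call a run *successful* if it returns a point of $[\theta-1,\theta+2]$ after at most $m$ requests. This interval contains the support of $s$. By Markov's inequality,

$$P(\text{success})\ge\frac{15}{16}\left(\frac12-\frac14\right)=\frac{15}{64}. \tag{12}$$

We will contradict (12). If the generator is undefined on some sequence of answers, we let it stop there without output.

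*An idealized run.* A request is a functional $\Lambda(g)=\sum_jg(x+jh)$, or $\Lambda(g)=g(x)$, in which case we put $h=\infty$. Let $w=11R\delta$. Call the request

* *fine* if $h\le\delta/\Gamma$;
* *coarse* if $h\ge\delta\Gamma$ and none of its points is within $w$ of $\theta$ or $\theta+1$;
* *bad* otherwise.

A fixed request is bad with probability at most $2/R$. Indeed, the $R$ possible intervals $(\delta/\Gamma,\delta\Gamma)$ are disjoint, which accounts for $1/R$. If $h\ge\delta\Gamma$, an interval of length $R+2w$ contains at most $2R/(\delta\Gamma)$ points of the request. Given $\delta$, one of these is within $w$ of $\theta$ or $\theta+1$ with probability at most $8w/(\delta\Gamma)=88/R^2\le1/R$.

Put $\alpha(\Lambda)=1/h$ for a fine request, and $\alpha(\Lambda)=\Lambda(u)$ for a coarse one. In the *ideal* run, the answer is $\frac12(\alpha(\Lambda)+\Lambda(b)+\Lambda(Z))$. Both the true and the ideal runs are allowed $m$ requests, and are stopped at the first bad request before it is answered. Let $\mathcal E$ be the event that a run is successful or reaches a bad request.

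The number $\alpha(\Lambda)$ belongs to $\{1/h,\lfloor1/h\rfloor,\lceil1/h\rceil\}$, or to $\{0,1\}$ if $h=\infty$. Given the seed and $Z$, all ideal runs thus lie in a ternary tree of depth $m$ that does not depend on $(\theta,\delta)$. This tree has at most $3^m$ requests and $3^m$ outputs. Consequently,

$$P_{\rm ideal}(\mathcal E)\le3^m\left(\frac2R+\frac3R\right)=\frac5{64}. \tag{13}$$

*The discrepancy.* Consider any list of at most $m$ requests, none of them bad. We claim that some $\zeta\in\mathcal H$ satisfies

$$\Lambda(\zeta)=\Lambda(s)-\alpha(\Lambda)\ \text{ for each listed }\Lambda,\qquad\|\zeta\|_{\mathcal H}\le4\Gamma^{-R}. \tag{14}$$

Let $T$ be the product of the operators $T_h$ over the fine requests, or the identity if there are none. Set $\zeta=(1-T)^ps$. The operator $T$ is convolution with a probability measure on $[-m\delta/(2\Gamma),m\delta/(2\Gamma)]$. Hence each of $s,Ts,\dots,T^ps$ equals $u$ at all points farther than $w$ from $\theta$ and $\theta+1$. At those points $\zeta=0$. Also $\int\zeta=0$. So $\zeta\in\mathcal H$, and the equality in (14) holds for coarse requests.

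For a fine request with period $h$, the operator $1-(1-T)^p$ has $T_h$ as a factor. Thus $s-\zeta=T_hg$ for a continuous, compactly supported $g$ with integral one. It follows that $\Lambda(s-\zeta)=1/h$, as required.

Finally, $\|(1-T)g\|_2\le\frac{m\delta}{2\Gamma}\|g'\|_2$ for $g\in H^1$. By (11) and $m\le\sqrt\Gamma$,

$$\|\zeta''\|_2\le4\delta^{-2}(m/\Gamma)^p\le4\Gamma^{4R}\Gamma^{-5R}.$$

This proves (14).

*Comparison of the runs.* Fix the seed, $\theta$ and $\delta$. Let $v_n\in\mathcal H$ represent the $n$th request $\Lambda_n$. Let $v_n^\perp$ be its component orthogonal to $v_1,\dots,v_{n-1}$. The $n$th answer is equivalent to $\Lambda_n(Z)$ in the ideal run, and to $\Lambda_n(Z)+\Lambda_n(s)-\alpha(\Lambda_n)$ in the true run.

Given the earlier answers, these quantities are normal with the same variance $R^{-8}\|v_n^\perp\|_{\mathcal H}^2$. Their means differ by $\langle\zeta,v_n^\perp\rangle$, where $\zeta$ is any function satisfying (14) for the first $n$ requests. This difference does not depend on the choice of $\zeta$, and it vanishes if $v_n^\perp=0$.

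Along each run we may therefore use the single $\zeta$ belonging to its full list of answered requests. The chain rule and Bessel's inequality bound the relative entropy of the two sequences of answers, in natural units, by

$$\frac{R^8}2\,E\sum_{n:\,v_n^\perp\ne0}\frac{\langle\zeta,v_n^\perp\rangle^2}{\|v_n^\perp\|_{\mathcal H}^2}\le8R^8\Gamma^{-2R}.$$

By Pinsker's inequality, their total variation distance is at most $2R^4\Gamma^{-R}\le1/64$. With (13), this gives $P(\text{success})\le P_{\rm true}(\mathcal E)\le6/64$, contradicting (12).

Thus $\sup EN>m/4$. Taking the largest $m$ with $(64\cdot3^m)^3\le A$ proves (a). ∎

*Remark 4.* We have not found the best constant in front of $\log A$. The coefficient of $H$ in (9), however, cannot be lowered. Let $f=1_{[\theta,\theta+1)}$ with $\theta$ uniform on $[0,2^n]$. For $\sigma=\varepsilon=1$ we have $H\le n+1$. Each request almost surely has one of two answers. Any exact generator for this family therefore satisfies $P(N\le j)\le2^{j-n}$, and so $EN\ge n-1$.

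## 4. EXTENSIONS AND EXAMPLES

When $\phi$ is integrable, the infinite sums can be replaced by ordinary integrals with closed-form kernels. Theorem 2 makes no claim about this larger set of operations.

**COROLLARY 2.** *Let $\phi$ be integrable, let $c=(2\pi)^{-1}\int|\phi|$, and suppose that $H=E\log^+(c|X|)<\infty$. Then $X$ can be generated exactly with an average of at most $H+C\log(H+2)$ absolutely convergent integrals of $\phi$ against elementary kernels. Under the conditions of [1], $H\le2\log A+1$.*

*Proof.* Let $a_n=2^{2^n}/c$. Put $B_0=[-a_0,a_0]$ and $B_n=\{a_{n-1}<|x|\le a_n\}$ for $n\ge1$, and let $p_n=P(X\in B_n)$. Generate an index $K$ with law $(p_n)$ by sequential search, using

$$P(|X|\le a)=\frac1\pi\int\phi(t)\frac{\sin at}t\,dt.$$

This takes $K+1$ integrals, and $EK\le1+\log(1+H)$.

Apply Algorithm 2, with $\sigma=1/c$ and $\varepsilon=1$, to the density $f1_{B_K}/p_K$. Each of its lattice sums runs over at most two finite arithmetic progressions. By (1), it is one integral whose kernel consists of at most two geometric sums, which have closed forms.

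The conditional value of $D$ is at most $\log(1/p_K)$. The mean of this bound is the entropy of $K$, which is at most $\log(1+EK)+\log e$. Now average the concave bound (8) over $K$. ∎

Next let $X=(X_1,\dots,X_d)$ have density $f$ on $\mathbb R^d$. The density of $(X_1,\dots,X_r)$ is the $r$-dimensional inversion integral of $\phi(t_1,\dots,t_r,0,\dots,0)$. Its periodization in the last coordinate is obtained by using the trapezoidal rule in $t_r$. With the factor $e^{-\lambda|t|^2}$, both formulas again hold almost everywhere. We still call their evaluations integrals and sums, although each becomes harder as $r$ grows.

**COROLLARY 3.** *Every random vector with a density on $\mathbb R^d$ can be generated exactly with an average of at most $(1+\varepsilon)d$ integrals, and with almost surely finitely many sums. If $f\le\sigma^{-d}$ and $\varepsilon=1$, the average number of sums is at most*

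$$C\sum_{r=1}^d\left[1+E\log\left(1+\frac{|X_r|}\sigma\right)\right],$$

*where $C$ does not depend on $d$.*

*Proof.* For $r=1,\dots,d$, apply Algorithm 2 to the conditional density $g_r$ of $X_r$ given its predecessors. For $r>1$, the normalizing constant is the last integral of the previous stage. All arguments have absolutely continuous laws, so the null sets are avoided. Theorem 1 gives the first assertion.

The right side of (8) is at most $C(1+H+D)$, so it remains to bound $\sum_rE\log^+(\sigma g_r(X_r))$. Since $\prod_r\sigma g_r(X_r)=\sigma^df(X)\le1$, this is at most $\sum_rE\log^+(1/(\sigma g_r(X_r)))$.

The function $q(x)=[2\sigma(1+|x|/\sigma)^2]^{-1}$ is a density, and

$$\log^+\frac1{\sigma g_r(x)}\le\log\left(1+\frac{q(x)}{g_r(x)}\right)+1+2\log\left(1+\frac{|x|}\sigma\right).$$

At $x=X_r$, the first term on the right has mean at most one by Jensen's inequality. ∎

**Example 1**

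*Characteristic functions without derivatives.* If $\phi$ is square integrable, then $D\le\log\left(1+\frac\sigma{2\pi}\int|\phi|^2\right)$ by Jensen's inequality. Moreover, $\int_0^1(1-\cos tx)\,dt/t=\ln^+|x|+O(1)$. The average cost of Algorithm 2 is therefore finite whenever

$$\int|\phi|^2<\infty\qquad\text{and}\qquad\int_0^1\frac{1-\operatorname{Re}\phi(t)}t\,dt<\infty.$$

Neither value has to be known. Any Hölder condition at the origin implies the second condition. This covers $\exp(-|t|^\alpha)$ with $0<\alpha<1$, for which $x^2f(x)$ is unbounded and no curve of the form (2) exists.

**Example 2**

*Separated modes.* Let $\phi(t)=e^{-t^2/2}\cos\mu t$ with $\mu>0$, treated as a black box. Since $c\ge f(\mu)$ and $k\ge\mu^2f(\mu)$, we have $A\ge\mu\sqrt{2/\pi}$. With $\sigma=\varepsilon=1$, on the other hand, (9) applies with $H\le\log(\mu+2)$.

For $\mu=10^6$, the algorithm of [1] needs more than $790{,}000$ integrals on average. Algorithm 2 needs at most 2 integrals and 43 sums on average. When $A$ is close to one, as for the normal law ($A\approx1.57$), the algorithm of [1] remains preferable.
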